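\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DM}{\overline D_{\mathrm{MTR}}}
\newcommand{\DO}{\overline D_{\mathrm{OPT}}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\med}{\operatorname{med}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Price of Unidirectional Resource Allocation\\ in One-dimensional Service Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users and servers of limited capacity lie on a line, and every user must be allocated to a server. Panigrahy et al.\ showed that the Move to Right ({\it MTR}) policy has the least expected request distance among policies that send all requests in one direction. We compare it with the optimal bidirectional allocation. Users and servers form independent renewal processes, inter-server distances have finite variance, capacities are i.i.d.\ with finite mean, and the load is below one. When the servers are Poisson, we prove that the ratio of the two expected request distances lies between $2$ and $\pi/(\pi-2)\approx2.752$, for every user distribution, capacity distribution and load. The same holds for Poisson users and general servers of unit capacity. Both constants are best possible. For general users and servers, under a third moment condition, the upper bound holds with the same factor and an explicit additive term. An example shows that an additive term is then necessary.
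\end{abstract}

\section{Introduction}

Many services match users to resources spread along a road or a corridor. The distance between a user and its server, the \emph{request distance}, determines the delay or energy spent on the request. An operator therefore wants to keep its average small without exceeding the capacity of any server.

Panigrahy et al.~\cite{P20} study two versions of this problem. In the first, requests travel only to the right, as on a one-way street. They show that Move to Right (MTR) and Unidirectional Gale--Shapley (UGS) have the same expected request distance, which is the least possible in this version. They compute it for general requests with Poisson servers ({\it GRPS}) and for Poisson requests with general servers ({\it PRGS}). In the second version, requests travel in both directions. Here they give a dynamic program for the optimal allocation and compare it with MTR by simulation.

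In this paper, we strengthen the optimality of MTR among unidirectional policies to a guarantee against all policies. Let $\DM$ and $\DO$ be the expected request distances under MTR and under the optimal allocation, and let
\[
\kappa=\frac{\pi}{\pi-2}=2.7519\ldots
\]
We work in the stable renewal model of Section~\ref{sec:model}. Our results are the following.
\begin{enumerate}
\item The sharp bounds $2\DO\le\DM\le\kappa\DO$, at every load (Theorem~\ref{th:main}). They hold
\begin{itemize}
\item under GRPS, with arbitrary i.i.d.\ capacities of finite mean;
\item under PRGS, with unit capacities.
\end{itemize}
\item For general users and servers, a bound $\DM\le\kappa\DO+K$ under a third moment condition (Theorem~\ref{th:gen}). The term $K$ is explicit, and it stays bounded in heavy traffic for nondegenerate distributions.
\item A PRGS network with large capacities in which $\DM/\DO>2.79>\kappa$ (Proposition~\ref{pr:ex}). Thus the first result does not extend to all renewal networks.
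\end{enumerate}
By the equivalence proved in \cite{P20}, these results also apply to UGS.

The proofs start from the process ``demand minus capacity''. The cost of MTR is the expected maximum of this process, and the optimal cost is the expected maximum of its running median. We compare the two by stopping the process at the last time it is positive.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:rep} derives the two cost formulas, and Section~\ref{sec:cmp} compares maxima with running medians. Sections~\ref{sec:poi} and~\ref{sec:gen} prove the two theorems. Section~\ref{sec:disc} contains the example, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

\noindent\textit{Unidirectional Matching:} The closest work is \cite{P20}, whose model we use. The queue behind MTR has a server that runs whether or not customers are present. Gelenbe and Iasnogorodski~\cite{GI80} decomposed the waiting time in such queues. Formula~\eqref{eq:mtr} below is a batch version of that decomposition, and we use it only as a tool.

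\medskip
\noindent\textit{Optimal Matching with Excess Supply:} Describing an optimal matching on the line through the levels of the cumulative imbalance goes back to Karp and Li~\cite{KL75}. Solving $L^1$ isotonic regression one level at a time is also standard. For uniformly distributed points, Akbarpour et al.~\cite{A21} and Balkanski et al.~\cite{BFP22} study greedy online matching with excess supply. The latter show that the optimal cost has order $1/\epsilon$ when the excess is $\epsilon$. Zhai et al.~\cite{ZSO24} give approximate formulas for the optimal cost. We are not aware of earlier sharp bounds on $\DM/\DO$.

\medskip
\noindent\textit{Fluctuation Theory:} We use Kac's formula for the expected maximum of partial sums~\cite{K54} and the identity of Wendel~\cite{W60} and Port~\cite{P63} for their order statistics. See Dassios~\cite{D96} for continuous time and Bertoin, Chaumont and Yor~\cite{BCY97} for exchangeable steps. Klass~\cite{K89} proved that $\E\max_{k\le n}S_k^+\le(2-1/n)\E S_n^+$ for centered random walks. Our Lemma~\ref{lem:klass} is an analogue for bridges, and its proof adapts his idea of treating a walk and its negative together.

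\section{Technical Preliminaries}\label{sec:model}

\subsection{User and server spatial distributions}
We work in steady state. Users $\cdots<r_0\le0<r_1<\cdots$ and servers $\cdots<s_0\le0<s_1<\cdots$ form independent stationary renewal processes on $\mathbb R$. The inter-user distance $Y>0$ has mean $1/\lambda$. The inter-server distance $X>0$ has mean $1/\mu$ and finite variance. Server capacities are i.i.d.\ copies of a positive integer variable $C$ with finite mean, independent of all locations. We assume throughout that the load $\lambda/(\mu\E C)$ is less than one.

With $X,C,Y_1,Y_2,\ldots$ independent, put
\[
B=Y_1+\cdots+Y_C,\qquad \alpha=\E s_1=\frac{\E X^2}{2\E X}.
\]
The load condition says that $\E X<\E B$. Let $R(x)$ be the number of users and $\Gamma(x)$ the total capacity in $(0,x]$. For $x<0$ they are the negatives of the corresponding counts in $(x,0]$. Let $Z=R-\Gamma$.

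\subsection{Allocation policies}
\begin{itemize}
\item \textbf{Move to Right (MTR):} Users are handled from left to right, and each takes the first server on its right that has spare capacity. The number of requests passing the point $x$ is $N_x=\sup_{t\le x}(Z(x)-Z(t))$. As in \cite{P20}, Little's law gives $\DM=\E N_0/\lambda$.
\item \textbf{Optimal Matching:} Let $\mathrm{OPT}(u)$ be the least total distance of an allocation of the users in $(0,u]$ to servers anywhere on the line. We show below that $\mathrm{OPT}(u)/(\lambda u)$ converges almost surely as $u\to\infty$. We write $\DO$ for the expectation of the limit.
\end{itemize}

\subsection{Exchangeable sums}
Let $S_0=0,S_1,\ldots,S_n$ be the partial sums of exchangeable integrable steps, and let $m_k=\E\max_{0\le i\le k}S_i$. Kac's formula \cite{K54} states that
\begin{equation}\label{eq:kac}
m_k=\sum_{i=1}^k\frac{\E S_i^+}{i}.
\end{equation}
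Take two disjoint lists of $b$ and $a$ steps. Let $M_b$ be the maximum partial sum of the first list and $-J_a$ the minimum partial sum of the second, with empty sums included. Let $q_{a,b}$ be the $(a+1)$-th largest of $S_0,\ldots,S_{a+b}$. The Wendel--Port identity \cite{W60,P63,BCY97} states that $q_{a,b}$ has the law of $M_b-J_a$. We also have
\[
\max_{i\le a+b}S_i-\max_{i\le a}S_i=\Big(\max_{i\le b}(S_{a+i}-S_a)-\max_{i\le a}(S_i-S_a)\Big)^+,
\]
and the right side has the law of $(M_b-J_a)^+$. Hence
\begin{equation}\label{eq:wp}
\E q_{a,b}^+=m_{a+b}-m_a,\qquad \E\min(M_b,J_a)=m_a+m_b-m_{a+b}.
\end{equation}

\section{Unidirectional and Bidirectional Allocation Policies}\label{sec:rep}

In this section, we express both request distances through one process. A \emph{path} is a right-continuous, piecewise linear function with finitely many pieces on each bounded interval.

\begin{define}
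For a path $z$, let $M(z)=\sup_{t\ge0}(z(t)-z(0))$ and
\[
Q_u(z)=\Leb\{y>0:\ \text{for some }t\le u,\ z-z(0)>y\text{ on more than half of }[0,t]\}.
\]
Write $Q=Q_\infty$.
\end{define}
Thus $Q(z)$ is the supremum of the running lower median of $z-z(0)$. Each $Q_u$ is monotone in $z-z(0)$, and $Q_u\uparrow Q\le M$ as $u\to\infty$. For a level $y$, define
\[
A_y(t)=\int_0^t\big(2\cdot\one\{z(s)>y\}-1\big)\,ds .
\]
Let $I(z;u)$ be the minimum of $\int_0^u|z-g|$ over nonincreasing functions $g$.

\begin{lemma}\label{lem:cut}
Let $t_y$ be the first maximizer of $A_y$ on $[0,u]$. Then $t_y$ is nonincreasing in $y$, the function $g(x)=\sup\{y:t_y>x\}$ attains $I(z;u)$, and
\begin{equation}\label{eq:iso}
I(z;u)=\int_0^uQ_{u-x}\big(z(x+\cdot)\big)\,dx .
\end{equation}
If $z$ has stationary increments and $\E M(z)<\infty$, then $I(z;u)/u$ and $u^{-1}\int_0^uQ(z(x+\cdot))\,dx$ converge almost surely to a common limit with mean $\E Q(z)$. The limit is constant if the increments are ergodic.
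\end{lemma}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

Let $B_j$ and $X_j$ be i.i.d.\ copies of $B$ and $X$, independent of each other and of the network. Define
\[
V(t)=t-\sum_{j:\,0<s_j\le t}B_j,\qquad L(t)=\sum_{j=1}^{R(t)}X_j-t,\qquad W=\sup_{n\ge0}\sum_{j=1}^n(X_j-B_j).
\]
The variable $W$ is the waiting time of a stable GI/G/1 queue. It has finite mean because $\E X^2<\infty$ \cite[Ch.~X]{As03}.

\begin{proposition}\label{pr:rep}
We have $\lambda\DM=\E M(Z)$ and $\lambda\DO=\E Q(Z)$. Moreover,
\begin{equation}\label{eq:mtr}
\DM=\E M(V)=\alpha+\E W,\qquad \DO=\E Q(V).
\end{equation}
If $C\equiv1$, then also $\lambda\DM=\mu\E M(L)$ and $\lambda\DO=\mu\E Q(L)$.
\end{proposition}
\begin{proof}
\emph{Change of process.} Since $Z$ is integer valued, $M(Z)$ and $Q(Z)$ count the integers $k\ge0$ for which the set $\{x\ge0:Z(x)>k\}$ has a certain property. For $x\ge0$,
\[
Z(x)>k\iff x-\big(r_{k+1+\Gamma(x)}-r_{k+1}\big)\ge r_{k+1}.
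\]
The process on the left of the last inequality has the law of $V$ and is independent of $r_{k+1}$. It spends no time at any single level. Since $\sum_{k\ge0}\P(r_{k+1}\in dy)=\lambda\,dy$, we get $\E M(Z)=\lambda\E M(V)$ and $\E Q(Z)=\lambda\E Q(V)$. The first peak of $V$ has height $s_1$, and successive peaks differ by i.i.d.\ copies of $X-B$. So $\E M(V)=\alpha+\E W<\infty$.

If $C\equiv1$, then
\[
Z(x)>k\iff \big(s_{-k+R(x)}-s_{-k}\big)-x>-s_{-k}.
\]
The sum over $k\ge0$ is a sum over the servers in $(-\infty,0]$. The Campbell--Mecke formula turns its expectation into $\mu\int_0^\infty dy$ under the Palm law, where the gaps to the right of the server are i.i.d. This gives $\E M(Z)=\mu\E M(L)$ and $\E Q(Z)=\mu\E Q(L)$.

\emph{MTR.} The law of the network is invariant under reflection, so $N_0$ has the law of $M(Z)$.

\emph{Optimal matching.} Let $z$ be defined like $Z$, but with only the users in $(0,u]$. Choose $H>u$ so that $(-H,0)$ and $(u,H)$ each hold more capacity than there are such users. In any allocation, the net number of requests crossing $x$ to the right is $z(x)-g(x)$, where $g$ is a step function that drops at each server by its unused capacity. The allocation therefore costs at least $\int_{-H}^H|z-g|$.

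Conversely, let $g$ be the minimizer of Lemma~\ref{lem:cut} on $[-H,H]$. On this interval $z$ is largest at $-H$ and smallest at $H$. So for each level $y$ strictly between these two values, $t_y$ is an interior point at which $z$ jumps down across $y$. It follows that $g$ is integer valued, equals $z$ near both ends, and drops only at servers, by at most their capacity. Discard that much capacity at each server. The capacity left in $(-H,H)$ equals the number of users, and assigning it to them in order costs $\int_{-H}^H|z-g|$. By \eqref{eq:iso},
\[
\mathrm{OPT}(u)=\int_{-H}^HQ_{H-x}\big(z(x+\cdot)\big)\,dx .
\]
The integrand vanishes for $x>u$. For $x\in[0,u]$ it lies between $Q_{u-x}(Z(x+\cdot))$ and $Q(Z(x+\cdot))$. For $x<0$ it is at most $(M(Z)-|\Gamma(x)|)^+$, whose integral over $x<0$ is finite and does not depend on $u$. Lemma~\ref{lem:cut} now shows that $\mathrm{OPT}(u)/u$ converges almost surely to a limit with mean $\E Q(Z)$.
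\end{proof}

\section{Maxima and Running Medians}\label{sec:cmp}

We compare $\E M$ with $\E Q$, first for bridges and then for compound Poisson processes with drift.

\subsection{Bridges}

\begin{lemma}\label{lem:klass}
Let $x_1,\ldots,x_n$ be exchangeable and integrable with $S_n=0$, and let $a+b=n$. Then
\[
m_a+m_b-m_n\le\E|S_a| .
\]
\end{lemma}
\begin{proof}
Put $M_i=\max_{0\le l\le i}S_l$ and $M'_j=\max_{0\le l\le j}S_{n-l}$. Since $S_n=0$, $-M'_j$ is the minimum partial sum of $x_n,\ldots,x_{n-j+1}$. For $1\le i\le a$ and $1\le j\le b$, let $w_{ij}$ be the length of
\[
(M_{i-1},M_i]\cap(M'_{j-1},M'_j].
\]
These sets partition $(0,\min(M_a,M'_b)]$. By \eqref{eq:wp}, $\sum_{i,j}\E w_{ij}=m_a+m_b-m_n$.

If $w_{ij}>0$ then $M_i=S_i$. If in addition $S_a\ge S_i$, the corresponding set lies in $(0,S_a]$. Define $\tilde w_{ij}$ in the same way from the negated steps. Then
\begin{equation}\label{eq:two}
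|S_a|=S_a^++S_a^-\ge\sum_{i,j}\big(w_{ij}\one\{S_a\ge S_i\}+\tilde w_{ij}\one\{S_a\le S_i\}\big).
\end{equation}
Fix $i,j$ and condition on $x_{i+1},\ldots,x_{n-j}$, which determine $S_a-S_i$. The other $i+j$ steps remain exchangeable. Let $\hat m_k$ be the conditional expected maximum partial sum of $k$ of them. Since $w_{ij}$ is the mixed second difference of $\min(M_i,M'_j)$, by \eqref{eq:wp} its conditional mean is
\[
2\hat m_{i+j-1}-\hat m_{i+j}-\hat m_{i+j-2}.
\]
By \eqref{eq:kac}, negating the steps changes $\hat m_k$ by a linear function of $k$. So $\tilde w_{ij}$ has the same conditional mean as $w_{ij}$. Taking expectations in \eqref{eq:two} gives $\E|S_a|\ge\sum_{i,j}\E w_{ij}$.
\end{proof}

\begin{define}
A \emph{bridge} is a process $z(t)=\delta t+\sum_{i=1}^nx_i\one\{U_i\le t\}$ on $[0,1]$, where $\delta,x_1,\ldots,x_n$ are fixed reals and the $U_i$ are independent and uniform on $[0,1]$. Its \emph{endpoint} is the constant $\xi=z(1)$.
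\end{define}

A bridge has the same law as its reversal $\xi-z((1-t)-)$. Let $\med z$ be the median of $z$ with respect to Lebesgue measure on $[0,1]$. It is almost surely unique, because almost surely no subset of the spacings of the $U_i$ has total length $1/2$. Let $f(a)=\E z(a)^+$. This function is continuous and $f(a)=O(a)$. Sample $z$ on the grid of mesh $1/(2k)$, apply \eqref{eq:kac} and \eqref{eq:wp}, and let $k\to\infty$. Bounded convergence gives
\begin{equation}\label{eq:mj}
m:=\E\sup_{[0,1]}z=\int_0^1\frac{f(a)}a\,da,\qquad j:=\E(\med z)^+=\int_{1/2}^1\frac{f(a)}a\,da .
\end{equation}

\begin{lemma}\label{lem:pairs}
For a bridge with endpoint $\xi\ge0$, we have $2j-\xi/2\le\E Q_1(z)\le2j$.
\end{lemma}
\begin{proof}
Extend $z$ to $\mathbb R$ by $z(t+1)=z(t)+\xi$. The extension has stationary increments. Call $(y,x,x')$ a \emph{pair} if $x<x'$, $A_y(x)=A_y(x')$, and $A_y<A_y(x)$ on $(x,x')$. Since $A_y$ has slopes $\pm1$, for fixed $y$ the map $x\mapsto x'$ is injective and is a piecewise reflection. The pairs therefore carry a measure $dy\,dx=dy\,dx'$. Almost every pair satisfies $z(x)\le y<z(x')$.

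This measure is invariant under $(y,x,x')\mapsto(y+\xi,x+1,x'+1)$. The \emph{mass} of an invariant set of pairs is the measure of its part in a fundamental domain. We may use the domain $\{0\le x<1\}$, the domain $\{0\le x'<1\}$ or, when $\xi>0$, the domain $\{0\le y<\xi\}$.

Put $D_y(t)=A_y(t+1)-A_y(t)$. This is nondecreasing in $t$, because $z(t+1)\ge z(t)$. Consider the invariant sets of pairs
\[
P=\{x'<x+1\},\qquad P_1=\{D_y(x)>0\},\qquad P_2=\{D_y(x'-1)<0\}.
\]
The expected mass of $P$ is $\E Q_1(z)$. Almost every $(y,x)$ with $z(x)\le y$ and $D_y(x)>0$ starts a pair, and that pair is in $P$. So $P_1\subset P$, and $P_1$ has expected mass $\E(\med z)^+=j$. Looking backwards from $x'$ in the same way, $P_2\subset P$, and $P_2$ has expected mass $\E(\xi-\med z)^+$. This also equals $j$, by reversal.

A pair in $P\setminus(P_1\cup P_2)$ has $x'-1<x$ and $D_y(x)\le0\le D_y(x'-1)$. Then $D_y(x)=0$, so $y$ is a median of $z$ on $[x,x+1]$. Such pairs have expected mass zero. Hence $\E Q_1(z)$ equals $2j$ minus the expected mass of $P_1\cap P_2$.

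If $\xi=0$, then $D_y$ is constant and $P_1\cap P_2$ is empty. If $\xi>0$, choose a zero $t_0$ of $D_y$. A pair in $P_1\cap P_2$ satisfies $t_0<x<x'<t_0+1$. The path spends time exactly $1/2$ at or below $y$ in $[t_0,t_0+1]$. Using the domain $\{0\le y<\xi\}$, the mass of $P_1\cap P_2$ is at most $\xi/2$.
\end{proof}

\begin{lemma}\label{lem:bridge}
For a bridge with endpoint $\xi\ge0$, we have $m\le\kappa\,\E Q_1(z)+\xi/2$.
\end{lemma}
\begin{proof}
\emph{Case 1: $\xi=0$.} Here $f(a)=f(1-a)=\E|z(a)|/2$. Put $\omega(a)=a(1-a)$ and, for $a\le1/2$,
\[
d(a)=\int_0^a\frac{f(v)}v\,dv-\int_{1-a}^1\frac{f(v)}v\,dv=\int_0^a\frac{\omega' f}{\omega}.
\]
Then $m=\int_0^{1/2}f/\omega$ and $d(1/2)=m-2j$. Applying Lemma~\ref{lem:klass} and \eqref{eq:kac} on finer and finer grids gives $d(a)\le2f(a)$. Now let
\[
k(a)=\frac2\pi\,\frac{\arcsin\sqrt a}{\sqrt{\omega(a)}} .
\]
With $a=\sin^2\theta$ this equals $(2/\pi)\,2\theta/\sin2\theta$. So $k$ is bounded and increasing on $(0,1/2]$, and $k(1/2)=1$. Differentiating $k\sqrt\omega$ gives $2\omega k'+\omega'k=2/\pi$. Therefore
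\[
m-2j=\int_0^{1/2}(k'd+kd')\le\int_0^{1/2}(2\omega k'+\omega'k)\frac f\omega=\frac2\pi\,m .
\]
Thus $m\le2\kappa j$, and $2j=\E Q_1(z)$ by Lemma~\ref{lem:pairs}.

\emph{Case 2: $\xi>0$.} Let $z^\circ(t)=z(t)-\xi\one\{U\le t\}$, with a new independent uniform variable $U$. This is a bridge with endpoint zero, and $Q_1(z^\circ)\le Q_1(z)$. Let $m^\circ$ be its expected supremum. Since
\[
\E z^\circ(a)^+=(1-a)f(a)+a\,\E(z(a)-\xi)^+,
\]
formula \eqref{eq:mj} gives $m-m^\circ=\int_0^1\E\min(z(a)^+,\xi)\,da$. By reversal, the values of the integrand at $a$ and $1-a$ add up to $\xi$. So $m=m^\circ+\xi/2$, and Case 1 applies to $z^\circ$.
\end{proof}

\subsection{Compound Poisson processes with drift}
Let $z$ be a compound Poisson process plus a linear drift $\delta t$, with $z(0)=0$, $\E z(1)<0$ and $\E M(z)<\infty$. Define
\[
T=\sup\{t:z(t)>0\},\qquad \xi=z(T-),\qquad J=\int_0^\infty\E\big[z(s)^+;\,T<2s\big]\frac{ds}s,
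\]
with $T=\xi=0$ if $z$ is never positive.

\begin{proposition}\label{pr:levy}
For such a process,
\begin{align}
2J-\tfrac12\E\xi&\le\E Q(z)\le2J,\label{eq:J}\\
2\,\E Q(z)&\le\E M(z)\le\kappa\,\E Q(z)+\tfrac12\E\xi.\label{eq:levy}
\end{align}
\end{proposition}
\begin{proof}
We first show that the path before $T$, rescaled to $[0,1]$, is a mixture of bridges. Let $\sigma_1<\sigma_2<\cdots$ be the jump times, with $\sigma_0=0$, and let $x_1,x_2,\ldots$ be the jumps. Fix $n\ge0$. Condition on the unordered values of $x_1,\ldots,x_n$, on $\sigma_{n+1}$, and on the path from $\sigma_{n+1}$ onwards. These data determine
\[
T_n=\sup\{0\le t<\sigma_{n+1}:\delta t+x_1+\cdots+x_n>0\},\qquad\sup\emptyset=0.
\]
The event $\sigma_n<T\le\sigma_{n+1}$ occurs exactly when $z\le0$ on $[\sigma_{n+1},\infty)$ and $\sigma_n<T_n$, and then $T=T_n$. Given the data, the first $n$ jumps occur at independent uniform times in $(0,\sigma_{n+1})$. Given also $\sigma_n<T_n$, these times are independent and uniform in $(0,T_n)$. This is a bridge with endpoint $\xi\ge0$.

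Both $M(z)$ and $Q(z)$ depend only on the path before $T$, and are unchanged by rescaling time. Also $J=\E\int_{T/2}^Tz(s)^+ds/s$ is the mean of $j$ over the mixture. Lemmas~\ref{lem:pairs} and~\ref{lem:bridge} now give \eqref{eq:J} and the second inequality in \eqref{eq:levy}.

For the first inequality in \eqref{eq:levy}, take $S_k=z(k\varepsilon)$. The order statistic $q_{n,n-1}$ is at most $q_{n,n}$ and at most $q_{n-1,n-1}$. Hence $\sup_nq_{n,n}^+\le\sum_{n\ge1}(q_{n,n}^+-q_{n,n-1}^+)$. By \eqref{eq:wp} and \eqref{eq:kac},
\[
\E\sup_nq_{n,n}^+\le\sum_{n\ge1}(m_{2n}-m_{2n-1})=\sum_{n\ge1}\frac{\E S_{2n}^+}{2n}=\frac12\E\sup_nS_{2n}\le\frac12\E M(z).
\]
If $z>y$ on more than half of $[0,t]$, then $q_{n,n}>y$ for $n=\lfloor t/(2\varepsilon)\rfloor$ and all small $\varepsilon$. Fatou's lemma as $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Poisson Matching}\label{sec:poi}

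We now state the main result.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, suppose that either
\begin{enumerate}
\item[(a)] the users are Poisson and $C\equiv1$, or
\item[(b)] the servers are Poisson.
\end{enumerate}
Then
\[
2\,\DO\le\DM\le\frac{\pi}{\pi-2}\,\DO .
\]
In each of the two cases, neither constant can be improved.
\end{theorem}

The next three subsections prove (a), (b) and sharpness.

\subsection{Poisson requests and general servers ({\it PRGS})}
The process $L$ is a compound Poisson process with drift and has negative mean. It has no downward jumps, so $\xi=0$. Case (a) follows from \eqref{eq:levy} and Proposition~\ref{pr:rep}.

\subsection{General requests and Poisson servers ({\it GRPS})}
Now $V$ is a compound Poisson process with drift, and \eqref{eq:levy} gives $2\DO\le\DM$. But $V$ leaves the positive half-line by a jump, so $\xi>0$ and the upper bound needs another argument. We evaluate the lower bound in \eqref{eq:J} exactly.

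\subsubsection{First passage times}
Let $\psi(\theta)=\log\E e^{\theta V(1)}=\theta-\mu(1-\E e^{-\theta B})$, and let $\gamma$ be its positive zero. For $q\ge0$, let $\Phi(q)\ge\gamma$ solve $\psi(\Phi(q))=q$. Let $\tau_x$ be the first time $V$ reaches $x>0$. We use two standard facts about L\'evy processes without upward jumps \cite[Ch.~VII]{B96}, the second being Kendall's identity:
\begin{equation}\label{eq:ken}
\E[e^{-q\tau_x};\tau_x<\infty]=e^{-\Phi(q)x},\qquad \P(\tau_x\in ds)\,dx=\frac xs\,\P(V(s)\in dx)\,ds .
\end{equation}
In particular, $M(V)$ is exponential with rate $\gamma$, and $\DM=1/\gamma$.

The first identity extends $\Phi$ continuously to $\Re q\ge0$, with $\Re\Phi\ge\gamma$ and $\psi(\Phi(q))=q$. For $\Re\theta\ge\gamma$,
\[
|\psi'(\theta)-1|\le\mu\E[Be^{-\gamma B}]=1-\psi'(\gamma)<1 .
\]
So $\Phi$ is analytic near every point of the closed half-plane, and $\Re\Phi'>0$ there. Put
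\[
G(\theta)=\frac{\gamma}{\theta(\theta-\gamma)}=\frac{d}{d\theta}\log\Big(1-\frac\gamma\theta\Big).
\]
For $t>0$, define
\[
\beta(t)=\Phi(it),\qquad y(t)=\Im\beta(t),\qquad \ell(t)=\log|1-\gamma/\beta(t)| .
\]
We have $y'(t)=\Re\Phi'(it)>0$ and $|\beta(t)-it|\le2\mu$. Hence $y$ increases from $0$ to $\infty$.

\subsubsection{Evaluation of $J$ and $\E\xi$}
For $q>0$, let $w(x)$ be the value of $\E e^{-qT}$ for the process $x+V$. Let $e_q$ be exponential with rate $q$ and let $M'$ be a copy of $M(V)$, independent of each other and of $V$. Then $1-w(x)=\P(x+V(e_q)+M'>0)$. So for $0<\theta<\gamma$,
\[
\int_{\mathbb R}e^{-\theta x}(1-w(x))\,dx=\frac1\theta\,\E e^{\theta(V(e_q)+M')}=-\frac{qG(\theta)}{q-\psi(\theta)} .
\]
For $x<0$, the strong Markov property gives $1-w(x)=e^{\gamma x}-w(0)e^{\Phi(q)x}$. Removing this part of the integral, we obtain
\begin{equation}\label{eq:w}
\int_0^\infty e^{-\theta x}w(x)\,dx=\frac{\psi(\theta)G(\theta)}{q-\psi(\theta)}-\frac{w(0)}{\Phi(q)-\theta}.
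\end{equation}
The left side is analytic for $\Re\theta>0$. The identity therefore extends to that half-plane, and the poles at $\Phi(q)$ cancel. This gives $w(0)=qG(\Phi(q))\Phi'(q)$.

Consider the measure $\Lambda(da,db)=a^{-1}\E[V(a)^+;\,T-a\in db]\,da$. By the Markov property and \eqref{eq:ken}, it has total mass $1/\gamma$, and its Laplace transform is \eqref{eq:w} at $\theta=\Phi(p)$:
\[
\int e^{-pa-qb}\,d\Lambda=\frac{pG(\Phi(p))}{q-p}-\frac{qG(\Phi(q))\Phi'(q)}{\Phi(q)-\Phi(p)} .
\]
By analyticity and continuity, this holds for all $p\ne q$ with nonnegative real parts. Take $p=-it$ and $q=it$, so that $\Phi(p)=\bar\beta$. Since $\beta'=i\Phi'(it)$ and $\ell'=\Re(G(\beta)\beta')$, the imaginary parts give
\[
\int\sin(t(a-b))\,d\Lambda=\frac12\Im G(\beta)+\frac{t\,\ell'}{2y}.
\]
Now $J=\Lambda\{a>b\}$ and $\Lambda\{a=b\}=0$. The truncations of the integral $\operatorname{sgn}v=\frac2\pi\int_0^\infty\sin(tv)\,dt/t$ are uniformly bounded. Hence, as an improper integral,
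\begin{equation}\label{eq:2J}
2J=\frac1\gamma+\frac1\pi\int_0^\infty\Big(\frac{\Im G(\beta)}t+\frac{\ell'}y\Big)dt .
\end{equation}

Next, when $V$ is at $x>0$, its final exit from $(0,\infty)$ occurs at rate
\[
h(x)=\mu\,\P(x-B+M'\le0)=\mu\,\E\big(1-e^{-\gamma(B-x)}\big)^+ .
\]
Using $\psi(\gamma)=0$, we find
\[
\int_0^\infty e^{-\theta x}h(x)\,dx=\mu\,\frac{1-\E e^{-\theta B}}{\theta}-\mu\,\frac{\E e^{-\gamma B}-\E e^{-\theta B}}{\theta-\gamma}=\psi(\theta)G(\theta).
\]
So the measure $\nu(ds)=\int_0^\infty h(x)\P(\tau_x\in ds)\,dx$ on $(0,\infty)$ has Laplace transform $qG(\Phi(q))$ and total mass $\psi'(\gamma)$. By the compensation formula and \eqref{eq:ken},
\[
\E\xi=\int_0^\infty\E\big[V(s)h(V(s));\,V(s)>0\big]\,ds=\int s\,\nu(ds).
\]
Since $s=\frac2\pi\int_0^\infty(1-\cos ts)\,dt/t^2$, it follows that
\[
\frac12\E\xi=\frac1\pi\int_0^\infty\frac{\psi'(\gamma)+t\Im G(\beta)}{t^2}\,dt .
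\]
Subtracting this from \eqref{eq:2J} gives
\begin{equation}\label{eq:diff}
2J-\frac12\E\xi=\frac1\gamma+\frac1\pi\int_0^\infty\Big(\frac{\ell'(t)}{y(t)}-\frac{\psi'(\gamma)}{t^2}\Big)dt .
\end{equation}

\subsubsection{Expected request distance}
We bound \eqref{eq:diff} by a pointwise comparison. Write $\beta=x+iy$, where $x\ge\gamma$ and $y>0$. Since $\Im(\beta(\beta-\gamma))=y(2x-\gamma)$,
\[
\sinh(-\ell)=\frac{|\beta|^2-|\beta-\gamma|^2}{2|\beta||\beta-\gamma|}=\frac{\gamma(2x-\gamma)}{2|\beta(\beta-\gamma)|}\le\frac\gamma{2y}.
\]
That is,
\begin{equation}\label{eq:cal}
\ell\ge\ell_0(y):=-\operatorname{arsinh}\frac\gamma{2y}.
\end{equation}

As $t\to0$, we have $y=t/\psi'(\gamma)+O(t^3)$ and $x=\gamma+O(t^2)$. This has two consequences. First, $\int_\varepsilon^\infty\psi'(\gamma)\,dt/t^2=\int_{y(\varepsilon)}^\infty dy/y^2+O(\varepsilon)$. Second, both $\ell$ and $\ell_0$ equal $\log(y/\gamma)+O(y^2)$. As $y\to\infty$, both tend to zero. We may therefore use $y$ as the variable in \eqref{eq:diff} and integrate the term $d(\ell-\ell_0)/y$ by parts, with no boundary terms. The integral in \eqref{eq:diff} becomes
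\[
\int_0^\infty\Big(\frac{\gamma}{\sqrt{\gamma^2+4y^2}}-1\Big)\frac{dy}{y^2}+\int_0^\infty(\ell-\ell_0)\frac{dy}{y^2}.
\]
The first integrand has antiderivative $(\gamma-\sqrt{\gamma^2+4y^2})/(\gamma y)$, so the first integral equals $-2/\gamma$. The second is nonnegative by \eqref{eq:cal}. With \eqref{eq:mtr} and \eqref{eq:J}, we conclude that
\[
\DO\ge2J-\frac12\E\xi\ge\Big(1-\frac2\pi\Big)\frac1\gamma=\frac{\DM}{\kappa}.
\]
This proves case (b).

\subsection{Sharpness of the constants}\label{sec:sharp}
Let users and servers both be Poisson, with $C\equiv1$. This network belongs to both cases, and $\DM=1/(\mu-\lambda)$ \cite{P20}. Since $Q(V)\ge s_1/2$, we have $\DO\ge1/(2\mu)$. So $\DM/\DO\to2$ as $\lambda\to0$.

Now let $\lambda\uparrow\mu$, and apply Proposition~\ref{pr:levy} to $Z$. Each bridge in the mixture has $n+1$ jumps equal to $1$ and $n$ jumps equal to $-1$, for some $n\ge0$. Write $f^{(n)},m^{(n)},j^{(n)}$ for its quantities in \eqref{eq:mj}. We have $f^{(n)}(a)\le a+\sqrt{(2n+1)a}$. By the central limit theorem, $f^{(n)}(a)/\sqrt n\to\sqrt{a(1-a)/\pi}$. Dominated convergence gives
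\[
\frac{2j^{(n)}}{m^{(n)}}\longrightarrow\frac{2\int_{1/2}^1\sqrt{(1-a)/a}\,da}{\int_0^1\sqrt{(1-a)/a}\,da}=\frac{\pi/2-1}{\pi/2}=\frac1\kappa .
\]
Bridges with $n\le n_0$ contribute at most $n_0+1$ to each of $J$ and $\E M(Z)$, while $\E M(Z)=\lambda/(\mu-\lambda)\to\infty$. Hence $2J/\E M(Z)\to1/\kappa$. By \eqref{eq:J} and the bound already proved, $\DM/\DO\to\kappa$. This completes the proof of Theorem~\ref{th:main}.\qed

\section{General Matching}\label{sec:gen}

We now drop both Poisson assumptions. Let $\Delta=(B-X)^+$. The load condition ensures that $\E\Delta^2>0$.

\begin{theorem}\label{th:gen}
In the model of Section~\ref{sec:model}, suppose that $\E\Delta^3<\infty$. Then
\[
\DM\le\kappa\,\DO+(\kappa+1)\frac{\E X^2}{2\E X}+3\,\frac{\E\Delta^3}{\E\Delta^2}.
\]
\end{theorem}

Let $v_0=0$, $p_i=v_{i-1}+X_i$ and $v_i=p_i-B_i$. Up to a shift, the path $V$ between $s_1$ and $s_{n+1}$ is distributed as a sequence of $n$ teeth, the $i$-th of which rises at unit speed from $v_{i-1}$ to $p_i$. On each tooth $A_y$ is convex, so its first maximizer is an endpoint of a tooth. The minimizer in Lemma~\ref{lem:cut} therefore takes a constant value $g_i$ on tooth $i$. We need two lemmas.

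\begin{lemma}\label{lem:mono}
With all other $X_l$ and all $B_l$ fixed, both $g_i-v_{i-1}$ and $p_i-g_i$ are nondecreasing in $X_i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

\begin{lemma}\label{lem:xi}
Suppose that $\E\Delta^3<\infty$. Let $\xi$ be the last positive value of the walk $(v_n)$, or $0$ if there is none. Then $\E\xi\le6\,\E\Delta^3/\E\Delta^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:xi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
Let $I_n$ be the minimum in Lemma~\ref{lem:cut} for $n$ teeth. Put $d_i=\max(g_i-v_{i-1},\,p_i-g_i)$. The two terms add up to $X_i>0$. Hence $d_i\ge|g_i-v_{i-1}|$, and the midpoint of tooth $i$ is at distance $d_i-X_i/2$ from $g_i$. By convexity, tooth $i$ contributes at least $X_i(d_i-X_i/2)$ to $I_n$. By Lemma~\ref{lem:mono} and Chebyshev's association inequality, $\E[X_id_i]\ge\E X\,\E d_i$. Therefore
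\begin{equation}\label{eq:In}
\frac{\E I_n}{n\,\E X}\ge\frac1n\sum_{i=1}^n\E|g_i-v_{i-1}|-\alpha .
\end{equation}
The process $V$ has stationary ergodic increments. By Lemma~\ref{lem:cut} and \eqref{eq:mtr}, $I_n/(n\E X)\to\DO$ almost surely. The minimum is superadditive over consecutive blocks of teeth, so by Kingman's subadditive ergodic theorem the left side of \eqref{eq:In} also tends to $\DO$.

Let $z$ be the compound Poisson process that takes the values $v_0,v_1,\ldots$, with independent exponential holding times of mean one. Let $\sigma_n$ be its $n$-th jump time. Using the value $g_i$ on the $i$-th holding interval shows that
\[
\E I(z;\sigma_n)\le\sum_{i=1}^n\E|g_i-v_{i-1}| .
\]
By Lemma~\ref{lem:cut}, $I(z;\sigma_n)/n\to\E Q(z)$ almost surely. Fatou's lemma and \eqref{eq:In} give $\E Q(z)\le\DO+\alpha$. Since $M(z)=W$, formulas \eqref{eq:mtr} and \eqref{eq:levy} yield
\[
\DM=\alpha+\E W\le\alpha+\kappa(\DO+\alpha)+\tfrac12\E\xi .
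\]
Lemma~\ref{lem:xi} finishes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Heavy traffic limit}
Fix the laws of $X$ and $C$, and scale the inter-user distances so that the load increases to one. Suppose that $\E B^3<\infty$ and that $X$ and $B$ are not both constant. In the limit, $B-X$ is a nondegenerate variable with mean zero. So $\E\Delta^2$ stays away from zero, the additive term in Theorem~\ref{th:gen} stays bounded, and $\E W\to\infty$. Thus
\[
\DM\le\kappa\,\DO+O(1),\qquad \DM\to\infty .
\]
By Section~\ref{sec:sharp}, the factor $\kappa$ multiplying $\DO$ cannot be reduced.

\subsection{Equally spaced servers with large capacity}
The next example shows that Theorem~\ref{th:gen} needs an additive term. It also shows that Theorem~\ref{th:main}(a) does not extend to all capacities.

\begin{proposition}\label{pr:ex}
Let $X\equiv1$ and $C\equiv c$, and let the users be Poisson with rate $c-1$. Then
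\[
\liminf_{c\to\infty}\frac{\DM}{\DO}\ge\frac8{3-e^{-2}}>2.79>\kappa .
\]
\end{proposition}
\begin{proof}
The step $X-B$ has mean $-1/(c-1)$ and variance $c/(c-1)^2$, and its standardized fourth moment is bounded. By Kingman's heavy traffic theorem \cite[Section~X.7]{As03}, $W$ converges in law, together with its mean, to an exponential variable of mean $1/2$. So $\DM=1/2+\E W\to1$.

Extend the walk $(v_i)$ to all $i\in\mathbb Z$. On the tooth that starts at $v_i$, use the value
\[
\frac12+\frac12\Big(\inf_{l\le i}v_l+\sup_{l\ge i}v_l\Big).
\]
These values are nonincreasing in $i$. Each differs from the midpoint of its tooth by a variable distributed as $\eta=(W-W')/2$, where $W'$ is an independent copy of $W$. Since $\DO=\lim\E I_n/n$, as in the proof of Theorem~\ref{th:gen},
\[
\DO\le\E\int_{-1/2}^{1/2}|\eta-s|\,ds=\E\Big[\tfrac14+\eta^2-\big((|\eta|-\tfrac12)^+\big)^2\Big].
\]
The function inside the expectation is $1$-Lipschitz in $\eta$. In the limit, $|\eta|$ is exponential with mean $1/4$. So the right side tends to $1/4+(1-e^{-2})/8=(3-e^{-2})/8$.
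\end{proof}

\section{Conclusion}\label{sec:con}
For Poisson servers, and for Poisson users with unit capacities, we showed that restricting requests to one direction multiplies the expected request distance by a factor between $2$ and $\pi/(\pi-2)$. Both constants are sharp. For general renewal networks with a third moment condition, the upper bound holds up to an explicit additive term. We have not determined the best purely multiplicative constant for all renewal networks. Proposition~\ref{pr:ex} shows that it is larger than $\pi/(\pi-2)$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
For any $g$,
\[
\int_0^u|z-g|=\int_{\mathbb R}\Leb\big(\{z>y\}\,\triangle\,\{g>y\}\big)\,dy,
\]
where the sets are taken in $[0,u]$. If $g$ is nonincreasing, then $\{g>y\}$ is an initial interval with some endpoint $t$. The integrand is then $\Leb\{z>y\}-A_y(t)$, which is smallest at $t=t_y$. For $y<y'$ the function $A_y-A_{y'}$ is nondecreasing, so $t_y\ge t_{y'}$. The stated $g$ therefore satisfies $\{g>y\}=[0,t_y)$ for all but countably many $y$, and it is optimal.

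Its cost at level $y$ is
\[
\Leb\{x<t_y:z(x)\le y\}+\Leb\{x>t_y:z(x)>y\}.
\]
Let $O_y$ be the set of $x$ such that $A_y(t)>A_y(x)$ for some $t\in(x,u]$. This set contains $[0,t_y)$ and every $x<u$ with $z(x)>y$. By the rising sun lemma, $O_y\cap(t_y,u)$ is a union of intervals at whose two ends $A_y$ takes equal values. In each such interval, $z$ spends as much time above $y$ as at or below $y$. The cost at level $y$ is thus $\Leb\{x\in O_y:z(x)\le y\}$. Integrating over $y$ and exchanging the integrals gives \eqref{eq:iso}.

For the last assertion, fix $v>0$. The integrand in \eqref{eq:iso} is at most $Q(z(x+\cdot))$, and it is at least $Q_v(z(x+\cdot))$ when $x\le u-v$. Apply Birkhoff's ergodic theorem to both bounds, and let $v\to\infty$ by monotone convergence.\qed

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
At the end of tooth $b$, the value of $A_y$ is
\[
a_b=\sum_{l=1}^b\big(|p_l-y|-|v_{l-1}-y|\big),\qquad 0\le b\le n.
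\]
Let $b$ be the first maximizer of this sequence. Then $b\ge i$ if $y<g_i$, and $b<i$ if $y>g_i$. Since $p_l>v_l$, the difference $|p_l-y|-|v_l-y|$ does not decrease when $p_l$ and $v_l$ are raised by the same amount.

Suppose that $y<g_i$. Then $a_b>a_{b-1}$, so $p_b>y$. Increase $X_i$ with $v_{i-1}$ held fixed, which raises $p_i$ and all later points. The values $a_0,\ldots,a_{i-1}$ do not change, and
\[
a_b-a_{i-1}=-|v_{i-1}-y|+\sum_{l=i}^{b-1}\big(|p_l-y|-|v_l-y|\big)+|p_b-y|
\]
does not decrease. The first maximizer is still at least $i$, so the new $g_i$ is at least $y$. Hence $g_i-v_{i-1}$ does not decrease.

Suppose that $y>g_i$. Then $a_b\ge a_{b+1}$, so $v_b<y$. Increase $X_i$ and translate the path so that $p_i$ is held fixed, which lowers $v_{i-1}$ and all earlier points. The differences $a_l-a_i$ for $l\ge i$ do not change, and
\[
a_i-a_b=-|v_b-y|+\sum_{l=b+1}^{i-1}\big(|p_l-y|-|v_l-y|\big)+|p_i-y|
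\]
does not increase. The first maximizer is still less than $i$, so the new $g_i$ is at most $y$. Hence $p_i-g_i$ does not decrease.\qed

\subsection{Proof of Lemma~\ref{lem:xi}}\label{app:xi}
Take $W$ independent of $\Delta$, and put $\zeta=(\Delta-W)^+$. Since $\P(W=0)>0$, we have $\E\zeta>0$. Let $\iota=\E\zeta^2/(2\E\zeta)$. We show that $\E\xi\le6\iota$ and that $\iota\le\E\Delta^3/\E\Delta^2$.

Let $\mathcal U(dx)=\sum_{n\ge0}\P(v_n\in dx)$. From a point $x>y$, the walk never again exceeds $y$ with probability $\P(\zeta\ge x-y)$. There is at most one last visit to $(y,\infty)$. Therefore
\[
\int_{(y,\infty)}\P(\zeta\ge x-y)\,\mathcal U(dx)\le1,\qquad
\E\xi=\int_{(0,\infty)}x\,\P(\zeta\ge x)\,\mathcal U(dx)\le\E\big[\zeta\,\mathcal U((0,\zeta])\big].
\]
Integrating the first inequality over $y\in(-\iota,s)$ gives $\mathcal U((0,s])\,\E\min(\zeta,\iota)\le s+\iota$. Since $\min(\zeta,\iota)\ge\zeta-\zeta^2/(4\iota)$, we have $\E\min(\zeta,\iota)\ge\E\zeta/2$. Hence
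\[
\E\xi\le\frac{2\,\E[\zeta(\zeta+\iota)]}{\E\zeta}=6\iota .
\]

Let $F$ be the distribution function of $W$, and put $F_1(d)=\int_0^dF=\E(d-W)^+$. Because $F$ is nondecreasing,
\[
\E\big((d-W)^+\big)^2=\int_0^d2(d-y)F(y)\,dy\le d\,F_1(d).
\]
The strong Markov property gives $\P(W>a+b)\ge\P(W>a)\P(W>b)$ for $a,b\ge0$. So $F$ is subadditive on $[0,\infty)$. For $s\ge1$ it follows that $F(sy)\le2sF(y)$, and then $F_1(sd)\le2s^2F_1(d)$. The nonincreasing function $\varphi(d)=\inf_{0<e\le d}F_1(e)/e^2$ therefore satisfies $\varphi(d)\le F_1(d)/d^2\le2\varphi(d)$. Taking expectations on $\{\Delta>0\}$,
\[
2\iota\le\frac{\E[\Delta F_1(\Delta)]}{\E F_1(\Delta)}\le2\,\frac{\E[\Delta^3\varphi(\Delta)]}{\E[\Delta^2\varphi(\Delta)]}\le2\,\frac{\E\Delta^3}{\E\Delta^2}.
\]
The last step is Chebyshev's association inequality, under the law of $\Delta$ weighted by $\Delta^2$.\qed

\end{document}
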